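# The Label Price of the Optimal Control Variate in Active Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-powered active testing (PPAT) estimates the risk of a model on a fixed pool from $M$ adaptively chosen labels, using black-box predictions as control variates. Its variance is smallest at a coefficient $\lambda^\star$ that depends on the unseen labels and on the whole law of the acquisition process. The existing data-driven substitute introduces bias and aims at a different coefficient. We show that the variance at $\lambda^\star$ can nevertheless be attained, and we determine what this costs. Any run, under any adaptive acquisition rule, can be **completed** with one small batch of extra labels to give an exactly unbiased estimator whose variance is at most that of PPAT at $\lambda^\star$. This holds on every pool and at every budget, with no moment, overlap or stabilisation condition. With $k$ proxies and a pool of at least $2M$ points, $(1+o(1))\,k\ln(M/k)$ extra labels suffice on average if acquisition probabilities never fall by more than a constant factor. Twice as many suffice for arbitrary rules. Conversely, every procedure that works from the logged run needs $(1-o(1))\,k\ln(M/k)$ extra labels in the worst case.

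## 1 Introduction

Active testing makes model evaluation cheaper by choosing which test points to label and reweighting their losses to remove the selection bias (Farquhar et al., 2021; Kossen et al., 2021). Its guarantee is very general. The acquisition rule may react to earlier labels in any way, and the estimate stays unbiased provided the sampling probabilities are positive and recorded.

Ashouritaklimi et al. (2026) add black-box predictions to this scheme. Their estimator, PPAT, subtracts $\lambda$ times a centred proxy loss from each true loss. A good coefficient lowers the variance and a bad one raises it. They identify the best coefficient $\lambda^\star$, but point out that a single run does not reveal it, since it averages over every trajectory the acquisition rule could have taken. They therefore either fix $\lambda$ by hand or estimate a coefficient that minimises an upper bound on the variance. The first choice can be worse than using no proxy, and the second gives up unbiasedness. Even for i.i.d. labels, tuning the coefficient can do harm in finite samples (Mani et al., 2026).

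This leaves a basic question: *can an adaptive test be exactly unbiased and as precise as if $\lambda^\star$ were known, and how many labels does that take?*

We answer both parts. First, we give an explicit procedure that replays a finished run, requests one batch of extra labels, and returns an unbiased estimate whose variance is at most that of PPAT at $\lambda^\star$ (Theorem 3.2). The inequality has constant one and no remainder. The procedure learns the coefficient by recursive least squares. It requests extra labels at precisely the rate for which the variance they remove cancels the variance that learning adds.

Second, we find the optimal number of extra labels. For i.i.d. Gaussian data, the classical loss factor $(M-2)/(M-k-2)$ puts the cost of fitting $k$ coefficients at about $k$ labels (Lavenberg and Welch, 1981). Under adaptive acquisition the answer is different. It is $(1+o(1))\,k\ln(M/k)$ when sampling probabilities fall by at most a constant factor, and at most twice this in general (Theorems 4.1 and 4.2). The lower bound covers nonlinear estimators and extra labels chosen adaptively after the run.

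## 2 Background

The pool has fixed, unknown losses $\ell\in\mathbb R^N$, and the target is $R=N^{-1}\sum_i\ell_i$. Revealing one loss costs one label. We are given $k\ge1$ proxy losses, centred over the pool, as the columns of $C\in\mathbb R^{N\times k}$. We take these columns to be linearly independent and write $c_i^\top$ for the rows. Probabilities refer to the sampling only, unless a prior is introduced. We write $\|z\|_H^2=z^\top Hz$.

### 2.1 Active Testing and the PPAT Estimator

An *active proposal process* (APP) runs for $M<N$ rounds. In round $m$ it chooses a strictly positive distribution $Q_m$ on the set $S_m$ of indices not yet drawn, as an arbitrary function of the past, and draws $I_m\sim Q_m$. For $z\in\mathbb R^N$ and $i\in S_m$, put

$$A_m(z;i)=\frac1N\Big(\frac{z_i}{Q_m(i)}+\sum_{t<m}z_{I_t}\Big).$$

Under $i\sim Q_m$, this has mean $N^{-1}\sum_j z_j$ and variance

$$V_m(z)=\frac1{N^2}\Big[\sum_{i\in S_m}\frac{z_i^2}{Q_m(i)}-\Big(\sum_{i\in S_m}z_i\Big)^2\Big]. \tag{1}$$

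The weights $\omega_m=\frac{N(N-M)}{M(N-m)(N-m+1)}$ are increasing and sum to one. As shown by Ashouritaklimi et al. (2026), the PPAT estimator and its variance are

$$\widehat R_{\rm PPAT}(\lambda)=\sum_{m=1}^M\omega_mA_m(\ell-C\lambda;I_m),\qquad \mathcal V(\lambda)=\sum_{m=1}^M\omega_m^2\,\mathbb E\,V_m(\ell-C\lambda). \tag{2}$$

The case $\lambda=0$ is the LURE estimator of Farquhar et al. (2021). Our benchmark is $\mathcal V^\star=\mathcal V(\lambda^\star)=\min_{\lambda\in\mathbb R^k}\mathcal V(\lambda)$, with the APP held fixed.

We measure how far sampling probabilities fall during a run by its *drift*,

$$\rho=\max\{Q_t(i)/Q_m(i):\ t\le m\le M,\ i\in S_m\}\ \ge 1.$$

Sampling in proportion to fixed scores has $\rho=1$. Proposals confined to $[\beta/N,b/N]$ have $\rho\le b/\beta$.

### 2.2 Completions

**Definition 2.1 (Completion).** A *completion* is a randomised procedure that receives $C$, the log $(Q_m,I_m)_{m\le M}$ and the losses $\ell_{I_m}$. It may query extra labels, adaptively if it wishes, and returns an estimate $\widehat R$. It *matches the oracle* on a class of APPs if, for every APP in the class and every $\ell\in\mathbb R^N$,

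$$\mathbb E\widehat R=R\qquad\text{and}\qquad\operatorname{Var}(\widehat R)\le\mathcal V^\star.$$

Like LURE and PPAT, a completion sees the proposals that were used and knows nothing else about the rule that produced them.

**Remark 2.2 (Extra labels are needed).** Without them, no constant multiple of $\mathcal V^\star$ can be guaranteed. Take uniform proposals, $N\ge2M$ and the single proxy $c=(1,-1,0,\dots,0)$. For $\ell=\pm c$ we have $\mathcal V^\star=0$, so an unbiased estimator with such a guarantee must return $0$. For $\ell=(1,1,0,\dots,0)$ it must then return $0$ unless both of the first two points are drawn. By Cauchy–Schwarz its variance is at least $R^2(N^2/M^2-1)$, whereas $\mathcal V(0)\le R^2N/(2M)$. The ratio is at least $N/M$.

## 3 Completed Prediction-Powered Active Testing

Each round defines a regression of $A_m(\ell;\cdot)$ on the centred controls $A_m(C;\cdot)\in\mathbb R^k$, where $A_m$ acts on each column. The law of the controls is known, and the run supplies one response. We first show how to process one such round.

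### 3.1 The Leverage Step

The step takes the following inputs:

- a positive probability vector $q$ on a finite set, and a draw $J\sim q$;
- known vectors $u_i\in\mathbb R^d$, and responses $v_i$ that cost at most one label each, with $v_J$ already known;
- a weight $\omega>0$ and a parameter $\varepsilon\in[0,1]$;
- a state $(\theta,H)$, with $\theta\in\mathbb R^d$ and $H\succ0$.

It returns an estimate $B$ of $\sum_iq_iv_i$ and a new state $(\theta^+,H^+)$. Define

$$H^+=H+\omega^2\sum_iq_iu_iu_i^\top,\qquad\kappa_i=\omega^2u_i^\top(H^+)^{-1}u_i,$$

$$s_i=\frac1{1+(1+\varepsilon)\kappa_i},\qquad a_i=q_i(1-s_i).$$

The draw $J$ accounts for the fraction $s_i$ of point $i$, and extra labels account for the rest. Start from $B=0$ and working copies $(\theta',H')=(\theta,H)$.

**Sweep.** Visit the indices with $a_i>0$ in a fixed order. At index $i$, add $\omega^2a_iu_iu_i^\top$ to $H'$, and then set

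$$h_i=\omega^2a_i\,u_i^\top(H')^{-1}u_i,\qquad p_i=\frac{a_i+h_i}{1+a_i}. \tag{3}$$

Draw an independent $Z_i\sim\mathrm{Bernoulli}(p_i)$, and query $v_i$ if $Z_i=1$. With $e_i=v_i-u_i^\top\theta'$, update in this order:

$$B\leftarrow B+a_i\Big(u_i^\top\theta'+\frac{Z_i}{p_i}e_i\Big),\qquad\theta'\leftarrow\theta'+\omega^2a_i\frac{Z_i}{p_i}e_i\,(H')^{-1}u_i.$$

**Final update.** Now let $e_i=v_i-u_i^\top\theta'$ for all $i$, with $\theta'$ as left by the sweep. Set

$$B\leftarrow B+\sum_iq_is_i\,u_i^\top\theta'+s_Je_J,\qquad\theta^+=\theta'+\omega^2s_Je_J\,(H^+)^{-1}u_J.$$

The probabilities in (3) make the following identity exact.

**Lemma 3.1 (Variance identity).** *Fix any $\vartheta\in\mathbb R^d$ and let $r_i=v_i-u_i^\top\vartheta$. Then $\mathbb EB=\sum_iq_iv_i$, and*

$$\omega^2\operatorname{Var}(B)+\mathbb E\|\theta^+-\vartheta\|_{H^+}^2=\|\theta-\vartheta\|_H^2+\omega^2\sum_iq_ir_i^2-\omega^2\,\mathbb E\Psi, \tag{4}$$

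*where $\Psi=(\sum_iq_is_ie_i)^2+\varepsilon\sum_iq_is_i^2\kappa_ie_i^2\ge0$ uses the residuals of the final update. Moreover,*

$$\sum_ip_i\le(1+\varepsilon)\ln\frac{\det H^+}{\det H},\qquad\sum_iq_i\kappa_i\le\ln\frac{\det H^+}{\det H}. \tag{5}$$

*Proof.* See §A.1.

Both (4) and (5) telescope over rounds, however the rounds are chosen.

### 3.2 Finite-Sample Properties

*Completed PPAT* uses $d=k+1$ and $\varepsilon=0$. Round $m$ is described by

$$q=Q_m,\qquad u_i=(1,A_m(C;i)),\qquad v_i=A_m(\ell;i),\qquad G_m=\sum_iq_iu_iu_i^\top.$$

1. Using the description of round 1, draw a set of $d$ indices with probability proportional to the squared determinant of its vectors $\sqrt{q_i}\,u_i$. Label them, and let $\theta_0$ interpolate their responses. Start from the state $(\theta_0,H_0)$, where $H_0=\omega_1^2G_1/(2d)$.
2. Apply the leverage step twice to round 1, each time with weight $\omega_1/2$. Use $J=I_1$ the first time and a fresh draw from $Q_1$ the second time.
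3. For $m=2,\dots,M$, apply the step to round $m$ with weight $\omega_m$ and $J=I_m$.
4. Return the weighted sum $\widehat R$ of the outputs $B$.

Given the log, none of the query probabilities depends on the losses. All extra labels can therefore be requested in one batch. With rank-one matrix updates, the replay takes $O(MNk^2)$ arithmetic operations.

**Theorem 3.2 (Exact oracle variance).** *For every $M<N$, completed PPAT matches the oracle on the class of all APPs. Conditionally on the run, its expected number of extra labels is at most*

$$k+2+(k+1)\ln\frac{2(k+1)M}{(1-M/N)^3}+k\ln\rho.$$

*Proof.* See §A.2.

The classification experiments of Ashouritaklimi et al. (2026) have $k=1$, $M=500$ and $N=10^4$. There the bound is below $19+\ln\rho$. The count is also concentrated: given the run, it is at most $k+2$ plus a sum of independent Bernoulli variables.

**Remark 3.3 (Updated proxies).** The proof of unbiasedness and of the variance inequality needs little from the controls. They must be determined by the past, have mean zero under $Q_m$, and have nonsingular covariance in round 1. The weights may be any fixed positive numbers summing to one. The result therefore also applies when proxies are retrained during the run, with the best fixed coefficient as benchmark. The expected label count is then at most $k+2+\ln(\det H_{\rm end}/\det H_0)$, where $H_{\rm end}$ is the last state matrix.

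## 4 The Optimal Number of Extra Labels

Theorem 3.2 pays for an intercept as well as for the proxies, and its count is unbounded in $\rho$. A refinement removes both defects. It fixes the intercept after a short pilot and mixes a small amount of the early proposals into each later round.

**Theorem 4.1 (Upper bound).** *There are absolute constants $x_0,K_1$ such that the following holds whenever $x=\ln(M/k)\ge x_0$ and $N\ge2M$. For every $C$, there is a completion that matches the oracle on the class of all APPs and requests its extra labels in one batch. Conditionally on the run, their expected number is at most*

$$k\ln\frac Mk+k\ln\min\Big\{\rho,\frac Mk\Big\}+K_1\,k\,x^{2/3}.$$

*Proof.* See §A.3.

The leading term cannot be improved. Accepting a larger variance does not avoid it either, once the excess variance is expressed in labels.

**Theorem 4.2 (Lower bound).** *There are absolute constants $x_0,K_2$ such that the following holds whenever $x=\ln(M/k)\ge x_0$ and $N\ge12M^2$ is a multiple of $2k$. There is a proxy matrix $C$ with entries in $\{-1,0,1\}$ and the following property.*

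*Let $L,D\ge0$. Suppose that, for every $\ell\in\mathbb R^N$ and every APP whose drift is always at most $2$, a completion is unbiased, has variance at most $(1+D/M)\mathcal V^\star$, and uses at most $L$ extra labels on average. Then*

$$L+D\ \ge\ k\ln\frac Mk-K_2\,k\ln x.$$

*Proof.* See §A.4.

The logarithm has a simple explanation. A good estimator must weight the labelled points so that the proxies are balanced. It cannot leave an early imbalance for later draws to correct, because the acquisition rule may then move away from the points needed for the correction. The imbalance created in round $t$ must therefore be absorbed by the $t$ labels already collected. This costs about $k/t$ labels' worth of variance, and the sum over rounds is logarithmic.

To combine the bounds, consider completions that match the oracle on APPs with drift at most $\bar\rho$. Let $\Pi_{\bar\rho}(M,k)$ be the infimum of their worst-case expected number of extra labels, maximised over $N\ge2M$ and $C$.

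**Corollary 4.3 (The label price of $\lambda^\star$).** *Let $M/k\to\infty$, with $k$ allowed to vary. If $2\le\bar\rho\le(M/k)^{o(1)}$, then*

$$\Pi_{\bar\rho}(M,k)=(1+o(1))\,k\ln(M/k).$$

*With no restriction on the proposals,*

$$1-o(1)\le\frac{\Pi_\infty(M,k)}{k\ln(M/k)}\le2+o(1).$$

*Proof.* Combine Theorems 4.1 and 4.2. ∎

## 5 Related Work

**Active testing.** The per-round estimates $A_m$ go back to Raj (1956). They underlie LURE, Active Measurement (Hamilton et al., 2025), PPAT and Pro-Active Inference (Wu et al., 2026). The last of these allows the predictor to be updated online while remaining unbiased. These works do not give a finite-sample guarantee against the best coefficient.

**Estimated control variates.** Mani et al. (2026) compute the finite-sample cost of tuning PPI++ (Angelopoulos et al., 2023) under i.i.d. sampling. Zhao (2026) and Sinai et al. (2026) attain the optimal variance asymptotically for nonadaptive survey designs. Leluc et al. (2022) combine control variates with adaptive importance sampling and prove probabilistic error bounds under tail assumptions. Work on Neyman regret (Dai et al., 2023; Chen et al., 2025) compares adaptive experiments with an oracle, up to an additive remainder and under moment conditions. Our guarantee has no remainder or tail assumption, and it holds for a given, arbitrary acquisition rule.

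**Augmenting a sample.** The closest precedent for a completion is due to Dereziński et al. (2019). They add $d$ volume-sampled points to an i.i.d. sample to make least squares unbiased. We use volume sampling only to initialise the state.

**Techniques.** The quadratic potential and the log-determinant bound are standard in online regression (Vovk, 2001; Azoury and Warmuth, 2001). Sampling by online leverage appears in Cohen et al. (2016). Cesa-Bianchi et al. (2006) tune label probabilities so that a mistake bound is preserved in expectation. The mixing in Theorem 4.1 is defensive importance sampling (Hesterberg, 1995). Our lower bound starts from a Bayes argument of the type used by Godambe and Joshi (1965), and its logarithm resembles the cost of sequential prediction (Rissanen, 1984). To our knowledge, the exact cancellation in Lemma 3.1 and the argument that imbalance cannot be postponed are new.

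## 6 Discussion

The coefficient $\lambda^\star$ depends on runs that never took place, yet its variance can be matched from a single run without losing unbiasedness. The price is about $\ln(M/k)$ labels per proxy.

Several questions remain. For unbounded drift, we determine the price only within a factor of two. The lower bound uses unbounded real losses and concerns procedures that see only the log. Known bounds on the losses, or the ability to evaluate the acquisition rule on other histories, may reduce the price. Our guarantees concern the mean and variance, and we have not studied confidence intervals or empirical performance.

## Appendix A: Mathematical Results

We use two published results. Both concern a finite least-squares problem $F(\theta)=\sum_iq_i(v_i-u_i^\top\theta)^2$, with $u_i\in\mathbb R^d$, $\sum_iq_iu_iu_i^\top\succ0$ and minimiser $\theta^*$.

**Fact 1** (Dereziński and Warmuth, 2017). Draw $d$ indices with probability proportional to the squared determinant of their vectors $\sqrt{q_i}\,u_i$, and let $\theta_0$ interpolate their responses. Then $\mathbb E\theta_0=\theta^*$ and $\mathbb EF(\theta_0)\le(d+1)F(\theta^*)$.

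**Fact 2** (Dolbeault and Cohen, 2022). There is an absolute constant $K_0\ge1$ with the following property. One can draw at most $K_0d$ indices, from a law not depending on $v$, and compute from their responses a vector $\theta_0$ with $\mathbb EF(\theta_0)\le K_0F(\theta^*)$.

Let $\Sigma_m$ be the covariance matrix of $A_m(C;\cdot)$ under $Q_m$, so that $\lambda^\top\Sigma_m\lambda=V_m(C\lambda)$. Since the columns of $C$ sum to zero, (1) gives

$$\Sigma_1=\frac1{N^2}\sum_i\frac{c_ic_i^\top}{Q_1(i)}\succ0,\qquad\Sigma_m\preceq\rho\,\Sigma_1. \tag{6}$$

In the upper bounds, the completion's random seeds are independent of the run, and its treatment of round $m$ uses no later part of the log. We may therefore analyse it as if it were interleaved with the run, with each sweep preceding the draw of its round.

### A.1 Proof of Lemma 3.1

**Probabilities and label count.** For $X,Y\succ0$, applying $1-y\le-\ln y$ to the eigenvalues of $Y^{-1}X$ gives

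$$\operatorname{tr}\big(Y^{-1}(Y-X)\big)\le\ln(\det Y/\det X). \tag{7}$$

Taking $X=H$ and $Y=H^+$ proves the second inequality in (5).

Next let $X$ and $Y$ be the working matrices before and after visiting $i$. Then $h_i$ is the only nonzero eigenvalue of $I-Y^{-1}X$. Hence $h_i<1$ and $0<p_i<1$. Also $h_i\le\ln(\det Y/\det X)$ by (7).

Write $H'$ for the matrix at the end of the sweep. Since $1-s_i=(1+\varepsilon)s_i\kappa_i$,

$$\sum_ih_i\le\ln\frac{\det H'}{\det H},\qquad\sum_ia_i=(1+\varepsilon)\operatorname{tr}\big((H^+)^{-1}(H^+-H')\big)\le(1+\varepsilon)\ln\frac{\det H^+}{\det H'}.$$

As $p_i\le a_i+h_i$, the first inequality in (5) follows.

**Mean.** Given the preceding operations, the increment of $B$ at index $i$ has mean $a_iv_i$. The final increment has conditional mean $\sum_iq_is_iv_i$. These means are deterministic and add up to $\sum_iq_iv_i$. Thus $B$ is unbiased, and its variance is the sum of the expected conditional variances of its increments.

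**Sweep.** Consider the potential $\|\theta'-\vartheta\|_{H'}^2$. On arrival at $i$, we have $u_i^\top(\theta'-\vartheta)=r_i-e_i$. The visit changes the potential by

$$\omega^2a_i\Big[(r_i-e_i)^2+2\frac{Z_i}{p_i}e_i(r_i-e_i)+\frac{Z_i}{p_i^2}h_ie_i^2\Big].$$

This has conditional mean $\omega^2a_i(r_i^2-e_i^2+h_ie_i^2/p_i)$. The increment of $\omega B$ has conditional variance $\omega^2a_i^2e_i^2(1/p_i-1)$. By (3), the sum of these two quantities is

$$\omega^2a_i\Big[r_i^2+e_i^2\Big(\frac{a_i+h_i}{p_i}-1-a_i\Big)\Big]=\omega^2a_ir_i^2.$$

**Final update.** We have $H^+=H'+\omega^2\sum_iq_is_iu_iu_i^\top$. The same expansion shows that the conditional mean change in the potential is

$$\omega^2\sum_iq_i\big[s_i(r_i^2-e_i^2)+s_i^2\kappa_ie_i^2\big].$$

The increment of $\omega B$ has conditional variance $\omega^2\big[\sum_iq_is_i^2e_i^2-(\sum_iq_is_ie_i)^2\big]$. Since $s_i^2(1+\kappa_i)-s_i=-\varepsilon s_i^2\kappa_i$, the two add up to $\omega^2(\sum_iq_is_ir_i^2-\Psi)$.

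Summing over all operations and using $a_i+q_is_i=q_i$ proves (4). ∎

### A.2 Proof of Theorem 3.2

Fix $\lambda$, and put $z=\ell-C\lambda$ and $\vartheta=(R,\lambda)$. In round $m$ we have $r_i=A_m(z;i)-R$, so $\sum_iq_ir_i^2=V_m(z)$.

Let $F$ be the least-squares objective of round 1, so that $F(\theta)=F(\theta^*)+\|\theta-\theta^*\|_{G_1}^2$. By Fact 1,

$$\mathbb E\|\theta_0-\vartheta\|_{G_1}^2=\mathbb E\|\theta_0-\theta^*\|_{G_1}^2+\|\theta^*-\vartheta\|_{G_1}^2\le dF(\theta^*)+F(\vartheta)-F(\theta^*)\le d\,V_1(z).$$

The initial potential therefore has mean at most $\omega_1^2V_1(z)/2$.

Each output $B$ has conditional mean $R$ given the past, and the weights sum to one. So $\widehat R$ is unbiased, and its error is a sum of martingale differences. Summing (4) over all steps, and dropping $\Psi$ and the final potential, gives

$$\operatorname{Var}(\widehat R)\le\frac{\omega_1^2}2V_1(z)+2\Big(\frac{\omega_1}2\Big)^2V_1(z)+\sum_{m\ge2}\omega_m^2\,\mathbb EV_m(z)=\mathcal V(\lambda).$$

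The procedure does not depend on $\lambda$, so we may take $\lambda=\lambda^\star$.

The volume sample and the fresh draw use at most $k+2$ labels. By (5), the sweeps use at most $\ln(\det H_{\rm end}/\det H_0)$ on average. Since $G_m=\operatorname{diag}(1,\Sigma_m)$, (6) gives

$$H_{\rm end}\preceq\Big(\sum_m\omega_m^2\Big)\operatorname{diag}(1,\rho\Sigma_1).$$

Consequently,

$$\ln\frac{\det H_{\rm end}}{\det H_0}\le d\ln\frac{2d\sum_m\omega_m^2}{\omega_1^2}+k\ln\rho.$$

Finally, $\sum_m\omega_m^2\le\omega_M\le1/(M(1-M/N))$ and $\omega_1\ge(1-M/N)/M$. ∎

### A.3 Proof of Theorem 4.1

Since $N\ge2M$, we have $\omega_M\le4\omega_1$. Set

$$\varepsilon=x^{-1/3},\qquad T=\lceil kx^{2/3}\rceil,\qquad\delta=\frac T{48M},$$

$$\Lambda=T+k\ln\Big(1+\frac{768K_0M}{\delta T}\Big),\qquad n=\Big\lceil48K_0\Big(T+\frac{4\Lambda}{\varepsilon T}\Big)\Big\rceil.$$

For large $x_0$ we have $\varepsilon\le1$ and $T<M$. Moreover $\Lambda=O(kx)$ and $n=O(kx^{2/3})$.

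**Step 1: the pilot.** Condition on the first $T$ rounds. Give the pair $(t,i)$, with $t\le T$ and $i\in S_t$, probability $Q_t(i)/T$. Write

$$V_0=\frac1T\sum_{t\le T}V_t,\qquad\Sigma_0=\frac1T\sum_{t\le T}\Sigma_t\succeq\frac{\Sigma_1}T.$$

Under this law, regress $A_t(\ell;i)$ on $(1,A_t(C;i))$. The objective at $(\mu,\lambda)$ equals $(\mu-R)^2+V_0(\ell-C\lambda)$. Let $\lambda_0$ be the slope returned by Fact 2. Then draw $n$ fresh independent pairs, and let $\mu$ be the average of $A_t(\ell-C\lambda_0;i)$ over them.

Fix $\lambda$ and put $z=\ell-C\lambda$. Fact 2 gives $\mathbb EV_0(\ell-C\lambda_0)\le K_0V_0(z)$. Still conditionally on the first $T$ rounds, it follows that

$$\mathbb E\mu=R,\qquad\mathbb E(\mu-R)^2\le\frac{K_0}nV_0(z),\qquad\mathbb E\|\lambda_0-\lambda\|_{\Sigma_0}^2\le4K_0V_0(z). \tag{8}$$

The last bound uses $\|\lambda_0-\lambda\|_{\Sigma_0}^2\le2V_0(\ell-C\lambda_0)+2V_0(z)$. Start from the state $(\lambda_0,H_T)$, where $H_T=T\omega_1^2\Sigma_0/(12K_0)$.

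**Step 2: the later rounds.** In round $m>T$, draw $\tau$ equal to $m$ with probability $1-\delta$, and uniform on $\{1,\dots,T\}$ otherwise. If $\tau=m$, put $J=I_m$. Otherwise draw a fresh $J\sim Q_\tau$ and label it. Given the past, $J$ has law

$$q=(1-\delta)Q_m+\delta\bar Q,\qquad\bar Q=\frac1T\sum_{t\le T}Q_t.$$

Define $\widetilde A_m(y;i)=\mathbb E[A_\tau(y;i)\mid J=i]$, again given the past. This is linear in $y$ and has mean $N^{-1}\sum_jy_j$ under $q$. Evaluating it at $y=\ell$ costs at most one label. By Jensen's inequality, its variance satisfies

$$\widetilde V_m(y)\le V_m(y)+\delta V_0(y). \tag{9}$$

Apply the leverage step with $d=k$, weight $\omega_m$, parameter $\varepsilon$, and

$$u_i=\widetilde A_m(C;i),\qquad v_i=\widetilde A_m(\ell;i)-\mu.$$

Call the output $B_m$ and the new state matrix $H_m$. Return $\widehat R=\mu+\sum_{m>T}\omega_mB_m$.

Put $b=R-\mu$ and $\Omega=\sum_{t\le T}\omega_t$. Each $B_m$ has conditional mean $b$, so

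$$\widehat R-R=-\Omega b+\sum_{m>T}\omega_m(B_m-b) \tag{10}$$

is a sum of martingale differences. In particular, $\widehat R$ is unbiased.

**Step 3: the determinant.** Let $\rho'=\min\{\rho,1/\delta\}$. We claim that on every run

$$\ln\frac{\det H_M}{\det H_T}\le T+k\ln\Big(1+\frac{768K_0\rho'M}T\Big)\le\Lambda. \tag{11}$$

Put $f_t=N^{-1}\sum_{s<t}c_{I_s}$ and $\Gamma=T^{-1}\sum_{t\le T}f_tf_t^\top$. Fix $\beta\in\mathbb R^k$ and $y=C\beta$. Since $y$ sums to zero, $f_t^\top\beta=-N^{-1}\sum_{i\in S_t}y_i$. Therefore

$$P_t:=\frac1{N^2}\sum_{i\in S_t}\frac{y_i^2}{Q_t(i)}=V_t(y)+(f_t^\top\beta)^2,\qquad\bar P:=\frac1T\sum_{t\le T}P_t=\beta^\top(\Sigma_0+\Gamma)\beta.$$

By Cauchy–Schwarz,

$$(f_{t'}^\top\beta)^2\le P_t\qquad\text{whenever }t\le t'. \tag{12}$$

In round $m>T$, Bayes' rule gives

$$\widetilde A_m(y;i)=\frac{y_i\,\mathbb P(i\in S_\tau)}{Nq_i}+\mathbb E[f_\tau^\top\beta\mid J=i].$$

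The second term has second moment at most $\bar P$ under $q$, by Jensen's inequality and (12). For the first term, we use

$$\frac{\mathbb P(i\in S_\tau)^2}{q_i}\le\frac{\rho'}T\sum_{t\le T:\ i\in S_t}\frac1{Q_t(i)}.$$

For $i\in S_m$, this follows from $q_i\ge\bar Q(i)/\rho'$ and the convexity of the reciprocal. For $i\notin S_m$, Cauchy–Schwarz over the values of $\tau$ gives it with $\delta$ in place of $\rho'$. So the first term has second moment at most $\rho'\bar P$, and $\widetilde V_m(y)\le4\rho'\bar P$.

Since $\omega_m^2\le16\omega_1^2$, we obtain

$$H_M\preceq\frac{T\omega_1^2}{12K_0}\Big(1+\frac{768K_0\rho'M}T\Big)(\Sigma_0+\Gamma).$$

By (12) with $t=1$, every $f_{t'}$ satisfies $f_{t'}^\top\Sigma_1^{-1}f_{t'}\le1$. Hence

$$\ln\frac{\det(\Sigma_0+\Gamma)}{\det\Sigma_0}\le\operatorname{tr}(\Sigma_0^{-1}\Gamma)\le\sum_{t\le T}f_t^\top\Sigma_1^{-1}f_t\le T.$$

This proves (11).

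**Step 4: the variance.** Apply (4) with $\vartheta=\lambda$. Here $\sum_iq_ir_i^2=\widetilde V_m(z)+b^2$. The term $\Psi$ cancels most of $b^2$, as follows. The controls are centred, so $\sum_iq_ie_i=b$ and

$$\sum_iq_is_ie_i=b-(1+\varepsilon)\sum_iq_is_i\kappa_ie_i.$$

Expanding the square gives

$$b^2-\Psi\le\sum_iq_i\kappa_i\big[2(1+\varepsilon)b\,s_ie_i-\varepsilon s_i^2e_i^2\big]\le\frac{4b^2}\varepsilon\sum_iq_i\kappa_i.$$

By (5) and (11), the sums $\sum_iq_i\kappa_i$ add up to at most $\Lambda$ on every run. Summing (4), and using (9) and (10), yields

$$\operatorname{Var}(\widehat R)\le\sum_{m>T}\omega_m^2\mathbb EV_m(z)+\mathbb E\|\lambda_0-\lambda\|_{H_T}^2+\delta M\omega_M^2\,\mathbb EV_0(z)+\Big(\Omega^2+\frac{4\omega_M^2\Lambda}\varepsilon\Big)\mathbb Eb^2.$$

Use (8), $\Omega\le T\omega_M$, $\omega_M^2\le16\omega_1^2$ and the choices of $H_T$, $\delta$ and $n$. Each of the last three terms is then at most $\frac13T\omega_1^2\,\mathbb EV_0(z)$. Their sum is at most $\sum_{t\le T}\omega_t^2\,\mathbb EV_t(z)$. Thus $\operatorname{Var}(\widehat R)\le\mathcal V(\lambda)$ for every $\lambda$.

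**Step 5: the labels.** The pilot uses at most $K_0(k+1)+n$ labels, and the fresh draws in Step 2 use at most $\delta M$ on average. Both counts are $O(kx^{2/3})$. By (5), the sweeps use on average at most $1+\varepsilon$ times the middle expression in (11). Since $T\ge k$ and $\rho'\le48\min\{\rho,M/k\}$, this is at most

$$kx+k\ln\min\{\rho,M/k\}+O(kx^{2/3}).$$

All sampling laws are determined by $C$ and the log, so one batch suffices. ∎

### A.4 Proof of Theorem 4.2

We may assume $L+D\le kx$. Then $D\le M$, and $L':=L+D+1\le2kx$.

**The instance.** Split the pool into $2k$ equal cells $E_j^\pm$, for $j\le k$. Proxy $j$ equals $+1$ on $E_j^+$, $-1$ on $E_j^-$, and $0$ elsewhere.

Our APPs choose a cell in each round and then a uniform remaining point of that cell. A *flat* round chooses each cell with probability $1/(2k)$. A *tilted* round, with $\eta\in[0,1/4]$ and $\sigma\in\{\pm1\}^k$, chooses $E_j^\pm$ with probability $(1\mp\eta\sigma_j)/(2k)$.

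At most one sixth of any cell is ever drawn. So $3/4\le NQ_m(i)\le3/2$, and the drift is at most $2$. The tilts will depend on earlier indices but never on losses. Write $\mathbb E_0$ for expectation under the all-flat process, and put $\bar g=1/(1-\eta^2)$.

**Step 1: weights for a nonlinear completion.** Put a Gaussian prior on the losses:

$$\ell=\xi+C\beta,\qquad\xi\sim\mathcal N(0,I_N),\qquad\beta\sim\mathcal N(0,3kM\,I_k),$$

with $\xi$ and $\beta$ independent. The covariance is $K=I+3kM\,CC^\top$. Under our APPs, the log is independent of $\ell$.

Let $Y=M\widehat R$, and consider a process with $t$ flat rounds followed by $M-t$ rounds tilted at level $\eta$. By (1), the prior mean of $V_m(\xi)$ is at most $N^{-2}\sum_{i\in S_m}1/Q_m(i)$. This is at most $1$ in a flat round and at most $\bar g$ in a tilted round. Also $(M\omega_m)^2\le1+3M/N$ and $\mathbb E(MR)^2=M^2/N$. Unbiasedness and $\mathcal V^\star\le\mathcal V(\beta)$ now give

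$$\begin{aligned}\mathbb EY^2&\le\Big(1+\frac DM\Big)\Big(1+\frac{3M}N\Big)\big(t+(M-t)\bar g\big)+\frac{M^2}N\\&\le t+(M-t)\bar g+\bar gD+1.\end{aligned} \tag{13}$$

For each log, define

$$w=K^{-1}\,\mathbb E[Y\ell\mid\text{log}]\in\mathbb R^N.$$

This vector depends only on the log, and not on the APP that generated it. Unbiasedness gives, under each of our APPs,

$$\mathbb Ew=\frac MN\mathbf 1. \tag{14}$$

Given the log, $w^\top\ell$ is the $L^2$ projection of $Y$ onto linear functions of $\ell$. Hence $\mathbb E_0[w^\top Kw]\le\mathbb E_0Y^2\le3M$. It follows that $\mathbb E_0\|C^\top w\|_2^2\le1/k$, and so

$$\mathbb E_0\|C^\top w\|_1\le1. \tag{15}$$

Let $U$ be the set of all labelled points, including the extra ones. We claim that every vector $g$ determined by the log satisfies

$$\mathbb EY^2\ge2\,\mathbb E\langle g,w\rangle-\mathbb E\sum_{i\in U}g_i^2. \tag{16}$$

Let $\mathcal D$ consist of the log, the completion's random seed, $U$ and $\ell_U$. For each fixed set $U_0$, the event $\{U=U_0\}$ is determined by the log, the seed and $\ell_{U_0}$. The law of $\ell$ given $\mathcal D$ is therefore the usual Gaussian conditional law given $\ell_U$.

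Put $X=g^\top K^{-1}\ell$ and $\Xi=\mathbb E[X\mid\mathcal D]$. Then $\operatorname{Var}(X\mid\mathcal D)=g^\top K^{-1}g-g_U^\top(K_{UU})^{-1}g_U$. Since $K_{UU}\succeq I$,

$$\mathbb E\Xi^2=\mathbb E\big[g_U^\top(K_{UU})^{-1}g_U\big]\le\mathbb E\sum_{i\in U}g_i^2.$$

Also $\mathbb E[Y\Xi]=\mathbb E[YX]=\mathbb E\langle g,w\rangle$. Expanding $\mathbb E(Y-\Xi)^2\ge0$ proves (16).

**Step 2: the weights of the run are close to one.** Let $w_t=\mathbb E_0[w\mid I_1,\dots,I_t]$. Define $\alpha_t\in\mathbb R^M$ by

$$\alpha_t(s)=\big(w_t(I_s)-1\big)\mathbf 1\{s\le t\}.$$

Under the flat process, apply (16) with $g_i=w(i)$ on $\{I_1,\dots,I_M\}$ and $g_i=1$ elsewhere. By (14), its right side is at least $\mathbb E_0\|\alpha_M\|_2^2+M-L$. By (13) with $\eta=0$, its left side is at most $M+D+1$. Thus

$$\mathbb E_0\|\alpha_M\|_2^2\le L'. \tag{17}$$

For $s\le t<t'$, the conditional mean of $\alpha_{t'}(s)$ given $I_1,\dots,I_t$ is $\alpha_t(s)$. The other coordinates of $\alpha_t$ vanish. Hence

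$$\mathbb E_0\|\alpha_{t'}\|_2^2=\mathbb E_0\|\alpha_t\|_2^2+\mathbb E_0\|\alpha_{t'}-\alpha_t\|_2^2. \tag{18}$$

**Step 3: imbalance cannot be postponed.** Split $C^\top w_t=z_t+b_t$, where

$$z_t=\sum_{s\le t}w_t(I_s)\,c_{I_s},\qquad b_t=\sum_{i\notin\{I_1,\dots,I_t\}}w_t(i)\,c_i.$$

We claim that

$$\mathbb E_0\|z_t\|_1\le3\,t^{1/4}(L')^{3/4}\qquad\text{for }256L'\le t\le M. \tag{19}$$

Consider the process that is flat for $t$ rounds and then tilted, with $\eta=(L'/t)^{1/4}$ and $\sigma$ chosen so that $\sigma^\top b_t=\|b_t\|_1$.

Under this process, too, the conditional mean of $w$ given $I_1,\dots,I_t$ is $w_t$. To see this, fix one history of length $t$. Take the APP that tilts after that history and stays flat after all others. Subtract (14) for the flat process from (14) for this APP. The contributions of all other histories cancel, because their logs and probabilities agree. The two conditional means at the fixed history are therefore equal.

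Now let $g_i=1$ on $\{I_1,\dots,I_t\}$, and elsewhere let

$$g_i=\frac1{1-\eta\,\sigma^\top c_i}=\bar g\,(1+\eta\,\sigma^\top c_i).$$

Each tilted draw has $\mathbb E g_{I_m}^2=\bar g$, and $g_i^2\le2$ everywhere. So $\mathbb E\sum_{i\in U}g_i^2\le t+(M-t)\bar g+2L$. Since $g$ is determined by the first $t$ draws, (13) and (16) give

$$\mathbb E_0\langle g,w_t\rangle\le t+(M-t)\bar g+L'.$$

Put $\Delta=\mathbb E_0\sum_{s\le t}\alpha_t(s)$. By (17) and (18), $|\Delta|\le\sqrt{tL'}$. By (14),

$$\mathbb E_0\langle g,w_t\rangle=t+\Delta+\bar g(M-t-\Delta)+\bar g\eta\,\mathbb E_0\|b_t\|_1.$$

Since $\bar g-1=\eta^2\bar g$, the last two displays imply

$$\mathbb E_0\|b_t\|_1\le\frac{L'}\eta+\eta\sqrt{tL'}=2\,t^{1/4}(L')^{3/4}.$$

By (15) and Jensen's inequality, $\mathbb E_0\|C^\top w_t\|_1\le1$. This proves (19).

**Step 4: the cost of one block of rounds.** From now on the process is flat and $x_0$ is taken sufficiently large. Let $t\ge kx^{11}$ and $t'=t+\lceil t/x\rceil\le M$. Then $t\ge256L'$ and $t'\le(1+2/x)t\le2t$. Put

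$$\nu=\frac{t'-t}k\ge1,\qquad W=\sum_{t<s\le t'}c_{I_s},\qquad n_j=\#\{s\le t':I_s\in E_j^+\cup E_j^-\}.$$

For each $j$, the $j$th coordinates of the vectors $c_{I_s}$ are i.i.d. and symmetric. They take values in $\{-1,0,1\}$ and are nonzero with probability $1/k$. Therefore

$$\mathbb E_0W_j^2=\nu,\qquad\mathbb E_0W_j^4\le\nu+3\nu^2\le4\nu^2,\qquad\mathbb E_0[n_jW_j^2]\le\nu\Big(\frac{t'}k+1\Big). \tag{20}$$

The definitions give

$$\sum_{s\le t'}(\alpha_{t'}-\alpha_t)(s)\,c_{I_s}=z_{t'}-z_t-W.$$

For any $\phi\in\mathbb R^k$, expand $\sum_{s\le t'}\big((\alpha_{t'}-\alpha_t)(s)+\phi^\top c_{I_s}\big)^2\ge0$ to get

$$\|\alpha_{t'}-\alpha_t\|_2^2\ge2\phi^\top(W-z_{t'}+z_t)-\sum_jn_j\phi_j^2.$$

Choose $\phi_j=(k/t')\,W_j\,\mathbf 1\{W_j^2\le x\nu\}$. By (20),

$$\mathbb E_0[\phi_jW_j]\ge\frac{k\nu}{t'}\Big(1-\frac4x\Big),\qquad\mathbb E_0[n_j\phi_j^2]\le\frac{k\nu}{t'}\Big(1+\frac k{t'}\Big),\qquad|\phi_j|\le\frac k{t'}\sqrt{x\nu}.$$

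Together with (19), these bounds yield

$$\mathbb E_0\|\alpha_{t'}-\alpha_t\|_2^2\ge k\,\frac{t'-t}{t'}\Big(1-\frac8x-\frac k{t'}-\frac{12\sqrt x\,(t')^{1/4}(L')^{3/4}}{k\sqrt\nu}\Big).$$

Since $t'\le2t$, $L'\le2kx$ and $\nu\ge t/(kx)$, the last fraction is at most $24x^{7/4}(k/t)^{1/4}\le24/x$. Also $k/t'\le1/x$ and $(t'-t)/t'\ge(1-2/x)\ln(t'/t)$. Hence

$$\mathbb E_0\|\alpha_{t'}-\alpha_t\|_2^2\ge k\Big(1-\frac{35}x\Big)\ln\frac{t'}t. \tag{21}$$

**Step 5: summing the blocks.** Start from $t_0=\lceil kx^{11}\rceil$, and iterate $t\mapsto t+\lceil t/x\rceil$ for as long as the result is at most $M$. The last value is at least $M/2$. By (17), (18) and (21),

$$L+D+1\ge k\Big(1-\frac{35}x\Big)\ln\frac M{2t_0}\ge k\big(x-11\ln x-O(1)\big).$$

This is the stated bound. ∎
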